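# Viscosity Approximation without Strong Monotonicity for an Infinite Family of Nonexpansive Mappings and an Inverse-Strongly Monotone Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Zhang proved strong convergence of a viscosity iteration in Hilbert spaces under hypotheses that make its viscosity operator $G=B-\gamma f$ strongly monotone. We analyze the same iteration under Browder's condition $(S_+)$, with $f$ continuous and bounded on bounded sets. Every bounded sequence of iterates is then relatively compact and approaches the common solution set $F$ in norm. It converges strongly if $G$ is strictly pseudomonotone on $F$, or is a gradient with countably many constrained critical points in $F$. For $f$ Lipschitz on bounded subsets of the whole space, we prove a converse: the iteration converges strongly to a limit independent of the starting point, for all problems on bounded domains and all admissible parameters, if and only if $G$ is strictly pseudomonotone and of class $(S_+)$. If in addition $G$ is monotone, the dimension is at least two, and all constant shifts of $G$ must be handled, no deterministic method using finitely many of the mappings per step covers a larger class.

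## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $\rightharpoonup$ denotes weak convergence. For $G:C\to H$, we write $\mathrm{VI}(C,G)$ for the set of points $u\in C$ satisfying

$$\langle Gu,v-u\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$

The normal cone to $C$ at $u$ is $N_Cu$, and the fixed point set of a mapping $T$ is $F(T)$. We use the following terminology.

(a) $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz. A *$\kappa$-contraction* is a $\kappa$-Lipschitz mapping with $\kappa<1$.

(b) $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

(c) A bounded linear operator $B$ is *strongly positive* with constant $\overline\gamma>0$ if $\langle Bx,x\rangle\ge\overline\gamma\|x\|^2$ on $H$.

(d) $G$ is *monotone* if $\langle Gx-Gy,x-y\rangle\ge0$ for all $x,y$. It is *strictly monotone* if this quantity is positive for $x\ne y$, and *strongly monotone* if it dominates a fixed positive multiple of $\|x-y\|^2$.

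(e) $G$ is *strictly pseudomonotone* on a set if all distinct points $x,y$ of that set satisfy

$$\langle Gx,y-x\rangle\ge0\ \Longrightarrow\ \langle Gy,y-x\rangle>0.\tag{1.2}$$

(f) $G$ is *of class $(S_+)$* on $C$ if all sequences in $C$ satisfy

$$z_k\rightharpoonup z,\quad\limsup_{k\to\infty}\langle Gz_k,z_k-z\rangle\le0\ \Longrightarrow\ z_k\to z.\tag{1.3}$$

Condition (1.3) is due to Browder; see [1]. It is the classical tool for passing from weak to strong convergence of Galerkin approximations. Strongly monotone mappings satisfy both (1.2) and (1.3). By itself, (1.3) implies no monotonicity: it survives compact perturbations and always holds in finite dimensions.

Common elements of $F(T)$ and $\mathrm{VI}(C,A)$ were approximated weakly by Takahashi and Toyoda [2] and strongly by Iiduka and Takahashi [3]. Moudafi [4], Yamada [5], and Marino and Xu [6] showed how a vanishing perturbation selects a particular fixed point. For an infinite family $\{T_i\}$ and weights $\gamma_i\in(0,1)$, Shimoji and Takahashi [7] studied the mappings

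$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kT_kU_{n,k+1}+(1-\gamma_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{1.4}$$

Cheng and Zhang [8] combined these constructions in the process

$$\begin{gathered}x_1\in C,\qquad y_n=\beta_n\gamma f(x_n)+(I-\beta_nB)W_nP_C(I-r_nA)x_n,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)P_Cy_n,\quad n\ge1.\end{gathered}\tag{1.5}$$

Put

$$F=\bigcap_{i=1}^\infty F(T_i)\cap\mathrm{VI}(C,A),\qquad G=B-\gamma f.$$

Their Theorem 2.1 states that, when $F\neq\emptyset$ and suitable control conditions hold, $\{x_n\}$ converges strongly to the unique point of $\mathrm{VI}(F,G)$. There $B$ is self-adjoint and strongly positive, $f$ is a $\kappa$-contraction, and

$$0<\gamma<\overline\gamma/\kappa.\tag{1.6}$$

Later work has relaxed the assumptions on the constraints and the control sequences. Aoyama and Kohsaka [9] treated sequences of quasi-nonexpansive mappings. Sulaver [10, 11] allowed general weights in (1.4) and vanishing resolvent parameters, and obtained rates under error bounds. These results retain a contractive viscosity term.

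The closest results that weaken this term are the following. Suzuki [12] used Meir–Keeler contractions $f$, for which $I-f$ is still uniformly monotone. In finite dimensions, Yamada and Ogura [13] treated paramonotone operators, and Cegielski et al. [14] required strong monotonicity only near the fixed point set. Nonexpansive viscosity terms have been handled under additional regularity assumptions; see [15].

This raises the question of which operators $G$ make (1.5) converge. Theorem 2.1 derives compactness of bounded iterates from $(S_+)$ alone, so that all further hypotheses concern only the restriction of $G$ to $F$. For $f$ Lipschitz on bounded sets and problems on bounded domains, Theorem 2.3 gives necessary and sufficient conditions. Theorem 2.5 shows, for monotone $G$ and its constant shifts, that changing the method does not enlarge the class. To our knowledge these three results are new. Our control conditions are also weaker than those of [8], but relaxations of that kind are known [9, 10].

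Two ideas are borrowed. Once compactness is established, we use the differential equation method of stochastic approximation [16, 17]. In Theorem 2.3 we turn an orbit through infinitely many directions with little loss of norm, as in the examples of Genel and Lindenstrauss [18] and Hundal [19].

We need three lemmas.

**Lemma 1.1** (demiclosedness; see [20]). *If $T:C\to C$ is nonexpansive, $u_j\in C$, $u_j\rightharpoonup u$, and $u_j-Tu_j\to0$, then $Tu=u$.*

The next lemma is essentially in [10, Lemma 2.2 and Theorem 3.1]. We include its proof.

**Lemma 1.2.** *Let $A$ be $\alpha$-inverse-strongly monotone, let each $T_i$ be nonexpansive, and let $F\ne\emptyset$ and $r_n\in[a,b]\subset(0,2\alpha)$. Put $V_n=W_nP_C(I-r_nA)$. For $x\in C$, put $w=P_C(x-r_nAx)$, $h_k=T_kU_{n,k+1}w-w$, and*

$$D_n(x)=\Big(1-\frac b{2\alpha}\Big)\|x-w\|^2+\sum_{k=1}^n\gamma_1\cdots\gamma_k(1-\gamma_k)\|h_k\|^2.$$

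*Then, with $K_0$ depending only on $b/\alpha$ and $\gamma_1$,*

$$\|V_nx-p\|^2\le\|x-p\|^2-D_n(x)\quad(p\in F),\qquad\|V_nx-x\|^2\le K_0D_n(x).\tag{1.7}$$

*Moreover, if $n_j\to\infty$, $u_j\in C$, $u_j\rightharpoonup u$, and $D_{n_j}(u_j)\to0$, then $u\in F$.*

*Proof.* Let $\xi=Ax-Ap$. Since $P_C$ is firmly nonexpansive,

$$\begin{aligned}\|w-p\|^2&\le\|x-p\|^2-r_n(2\alpha-r_n)\|\xi\|^2-\|x-w-r_n\xi\|^2\\&\le\|x-p\|^2-\Big(1-\frac{r_n}{2\alpha}\Big)\|x-w\|^2,\end{aligned}$$

where the second step maximizes over $\xi$. The numbers $\Delta_k=\|w-p\|^2-\|U_{n,k}w-p\|^2$ satisfy $\Delta_{n+1}=0$ and

$$\Delta_k\ge\gamma_k\Delta_{k+1}+\gamma_k(1-\gamma_k)\|h_k\|^2.$$

This gives the first inequality in (1.7). The second follows from $V_nx-x=w-x+\gamma_1h_1$.

Now take $x=u_j$ and $n=n_j$. Then $x-w\to0$ and $h_k\to0$ for each $k$. For $n>k$ we have $\|T_kw-w\|\le\|h_k\|+\|h_{k+1}\|$, so Lemma 1.1 gives $u\in F(T_k)$. Along a subsequence, $r_{n_j}\to r\in[a,b]$, and hence $u_j-P_C(I-rA)u_j\to0$. Lemma 1.1 gives $u\in\mathrm{VI}(C,A)$. □

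The last lemma is a variant of an argument of Maingé [21].

**Lemma 1.3.** *Let $\{s_n\}$ be bounded and $\{c_n\}$ bounded below. Suppose that $s_{n+1}\le s_n-\lambda_nc_n$, where $\lambda_n>0$, $\lambda_n\to0$, and $\sum\lambda_n=\infty$. Put $s=\limsup s_n$. For each $\varepsilon>0$, infinitely many $n$ satisfy both $s_n>s-\varepsilon$ and $c_n<\varepsilon$.*

*Proof.* Suppose not. For large $n$, the inequality $s_n>s-\varepsilon$ then implies $s_{n+1}\le s_n-\varepsilon\lambda_n$. Hence $s_n\le s-\varepsilon$ infinitely often. Also $s_{n+1}\le s_n+\varepsilon/2$ for large $n$. By induction, $s_n\le s-\varepsilon/2$ from some index on, a contradiction. □

## 2. Main Results

**Theorem 2.1.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $\{T_i\}_{i=1}^\infty$ be nonexpansive self-mappings of $C$ with $F\ne\emptyset$. Let $B$ be a bounded linear operator on $H$, let $\gamma>0$, and let $f:C\to H$ be continuous and bounded on bounded sets. Assume that $G=B-\gamma f$ is of class $(S_+)$ on $C$. Define $\{x_n\}$ by (1.5), where $\gamma_i,\beta_n\in(0,1)$, $\alpha_n\in[0,1)$, and*

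(i) $\beta_n\to0$ *and* $\sum_{n=1}^\infty(1-\alpha_n)\beta_n=\infty$;

(ii) $\{r_n\}\subset[a,b]\subset(0,2\alpha)$.

*Assume that $\{x_n\}$ is bounded. This is automatic if $C$ is bounded, or if*

$$\sup_{x\in C}\frac{\|f(x)\|}{1+\|x\|}<\infty,\qquad\liminf_{x\in C,\ \|x\|\to\infty}\frac{\langle Gx,x\rangle}{\|x\|^2}>0.\tag{2.1}$$

*Then the following statements hold.*

(a) *$\{x_n\}$ is relatively compact and $\operatorname{dist}(x_n,F)\to0$. Its set $L$ of strong cluster points is compact and connected. Each point of $L$ lies on a Lipschitz curve $z:\mathbb R\to L$ with $0\in z'+Gz+N_Fz$ almost everywhere.*

(b) *Suppose that $G$ is strictly pseudomonotone on $F$, or that some $q\in F$ satisfies*

$$\langle Gp,p-q\rangle>0,\quad\forall p\in F\setminus\{q\}.\tag{2.2}$$

*Then $\mathrm{VI}(F,G)$ has exactly one point, and $\{x_n\}$ converges strongly to it.*

(c) *Suppose that $G=\nabla\Phi$ on $F$ for some $\Phi\in C^1(H)$. If $\Phi(\mathrm{VI}(F,G))$ has empty interior, then $L\subset\mathrm{VI}(F,G)$. If $\mathrm{VI}(F,G)$ is at most countable, then $\{x_n\}$ converges strongly to one of its points.*

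*Proof.* First, we derive the basic estimate. Put

$$\lambda_n=(1-\alpha_n)\beta_n,\qquad v_n=V_nx_n,\qquad D_n=D_n(x_n),\qquad g_n=Gx_n+B(v_n-x_n),$$

so that $y_n=v_n-\beta_ng_n$. For $p\in F$, put $M_n(p)=\|Gx_n\|+\|B\|\|x_n-p\|$. By (1.7), $\|g_n\|\le2M_n(p)$ and

$$\langle g_n,v_n-p\rangle\ge\langle Gx_n,x_n-p\rangle-M_n(p)\sqrt{K_0D_n}.$$

Expand $\|y_n-p\|^2$, and use (1.7) together with

$$2\beta_nM_n(p)\sqrt{K_0D_n}\le\tfrac12D_n+2K_0\beta_n^2M_n(p)^2.$$

Since $\|x_{n+1}-p\|^2\le\alpha_n\|x_n-p\|^2+(1-\alpha_n)\|y_n-p\|^2$, we obtain, with $K_1=4+2K_0$,

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\lambda_n\Big[\frac{D_n}{2\beta_n}+2\langle Gx_n,x_n-p\rangle-K_1\beta_nM_n(p)^2\Big].\tag{2.3}$$

Suppose that (2.1) holds, and fix $p\in F$. There are $R,\delta,K>0$ such that $\|x_n-p\|\ge R$ implies

$$\langle Gx_n,x_n-p\rangle\ge\delta\|x_n-p\|^2,\qquad M_n(p)\le K\|x_n-p\|.$$

For large $n$, (2.3) gives $\|x_{n+1}-p\|\le\|x_n-p\|$ in that case, and $\|x_{n+1}-p\|\le R+1$ otherwise. Thus (2.1) implies boundedness.

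Next, we prove compactness. Fix $p_0\in F$ and put

$$F_0=F\cap\overline{\operatorname{conv}}\{p_0,x_1,x_2,\dots\}.$$

This set is nonempty, bounded, convex, and separable. Let $Q_m$ be the convex hull of the first $m$ terms of a dense sequence in $F_0$. The numbers

$$\mu_m=\limsup_{n\to\infty}\operatorname{dist}(x_n,Q_m)^2$$

decrease to a limit $\mu$. We claim that $\mu=0$.

For each $m$, take $p=P_{Q_m}x_n$ in (2.3), and apply Lemma 1.3 to $s_n=\operatorname{dist}(x_n,Q_m)^2$. We obtain indices $n_1<n_2<\cdots$ such that $u_m=x_{n_m}$ and $p_m=P_{Q_m}u_m$ satisfy

$$\|u_m-p_m\|^2>\mu-\frac1m,\qquad\limsup_{m\to\infty}\Big[\frac{D_{n_m}}{2\beta_{n_m}}+2\langle Gu_m,u_m-p_m\rangle\Big]\le0.\tag{2.4}$$

The inner products are bounded, so $D_{n_m}\to0$. Restrict $m$ to a subsequence along which $u_m\rightharpoonup u$. By Lemma 1.2, $u\in F$, and hence $u\in F_0$.

Fix $l$. For $p\in Q_l$,

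$$\|u_m-p\|^2\ge\|u_m-u\|^2+2\langle u_m-u,u-p\rangle.$$

The last term tends to zero uniformly on the compact set $Q_l$. Therefore $\limsup_m\|u_m-u\|^2\le\mu_l$ for every $l$, that is,

$$\limsup_m\|u_m-u\|^2\le\mu.\tag{2.5}$$

On the other hand, $P_{Q_m}u\to u$, and the projection inequality gives

$$\|u_m-p_m\|^2+\|p_m-P_{Q_m}u\|^2\le\|u_m-P_{Q_m}u\|^2.$$

By (2.4) and (2.5), this forces $p_m\to u$ in norm. The second part of (2.4) now yields $\limsup_m\langle Gu_m,u_m-u\rangle\le0$. Condition $(S_+)$ gives $u_m\to u$, and the first part of (2.4) gives $\mu=0$.

Thus, for each $\varepsilon>0$, all but finitely many iterates lie within $\varepsilon$ of a compact subset of $F$. Consequently $\{x_n\}$ is relatively compact and $\operatorname{dist}(x_n,F)\to0$.

Next, we construct the curves in (a). Put $t_n=\sum_{k<n}\lambda_k$, and let $X$ be the piecewise affine curve with $X(t_n)=x_n$. Its range lies in the compact set $\overline{\operatorname{conv}}\{x_n\}\subset C$. Summing (2.3) with $p=P_Fx_m$ gives a constant $K_2$ such that

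$$\|x_n-x_m\|\le2\operatorname{dist}(x_m,F)+\sqrt{K_2(t_n-t_m)},\quad n\ge m.$$

Hence $x_{n+1}-x_n\to0$, and $X$ is uniformly continuous. The cluster set of $X$ at infinity is $L$, which is therefore compact and connected.

Let $\tau_j\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $X(\tau_j+\cdot)$ converges locally uniformly to some $z:\mathbb R\to L$. We call $z$ a *limit curve*. Each point of $L$ equals $z(0)$ for some limit curve.

Fix $p\in F$ and $s<t$. Drop the term containing $D_n$ in (2.3), and sum over the indices with $t_n\in[\tau_j+s,\tau_j+t)$. Since $G$ is uniformly continuous on compact sets, letting $j\to\infty$ gives

$$\|z(t)-p\|^2\le\|z(s)-p\|^2-2\int_s^t\langle Gz(\tau),z(\tau)-p\rangle\,d\tau.\tag{2.6}$$

Take $p=z(s)$ and put $\omega=\max_{\tau\in[s,t]}\|z(\tau)-z(s)\|$. Then $\omega^2\le2\omega(t-s)\max_L\|G\|$. So $z$ is Lipschitz, and hence differentiable almost everywhere. At a point of differentiability, (2.6) yields

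$$\langle z'(t)+Gz(t),z(t)-p\rangle\le0,\quad\forall p\in F.\tag{2.7}$$

This proves (a). It also shows that a limit curve which is constant on a nondegenerate interval takes its value there in $\mathrm{VI}(F,G)$.

Next, we prove (b). In both cases there is $q\in F$ with $\langle Gp,p-q\rangle>0$ for all $p\in L\setminus\{q\}$. Under (2.2) this is immediate. In the pseudomonotone case, put $Q=\overline{\operatorname{conv}}\,L$. Schauder's theorem gives a fixed point $q$ of $P_Q(I-G)$ in the compact convex set $Q$. Then $q\in\mathrm{VI}(Q,G)$, and (1.2) applies.

Choose a limit curve for which $z(0)$ is a point of $L$ farthest from $q$. If $z(0)\ne q$, then (2.6) gives $\|z(s)-q\|>\|z(0)-q\|$ for negative $s$ near zero, which is impossible. Hence $L=\{q\}$, so $x_n\to q$ and $q\in\mathrm{VI}(F,G)$. Now (2.2) holds in both cases, and it excludes any other solution.

Finally, we prove (c). Put $p=z(t+h)$ in (2.7), divide by $h$, and let $h\to0$ from both sides. This gives $\langle z'+Gz,z'\rangle=0$ almost everywhere, and so

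$$\Phi(z(t))-\Phi(z(s))=-\int_s^t\|z'(\tau)\|^2\,d\tau.\tag{2.8}$$

The function $\varphi=\Phi\circ X$ is bounded and uniformly continuous. Suppose that it has no limit at infinity. Choose

$$\liminf\varphi<c<c'<\limsup\varphi,\qquad c\notin\Phi(\mathrm{VI}(F,G)).$$

The function $\varphi$ rises from $c$ to $c'$ infinitely often. By uniform continuity, there are $\delta>0$ and $\tau_j\to\infty$ with $\varphi(\tau_j)=c$ and $\varphi\ge c$ on $[\tau_j,\tau_j+\delta]$. A corresponding limit curve satisfies $\Phi(z(\delta))\ge\Phi(z(0))=c$. By (2.8) it is constant on $[0,\delta]$, so $z(0)\in\mathrm{VI}(F,G)$. This contradicts the choice of $c$.

Thus $\Phi$ is constant on $L$. By (2.8) all limit curves are constant, and $L\subset\mathrm{VI}(F,G)$. If $\mathrm{VI}(F,G)$ is at most countable, this argument applies, and the connected set $L$ is a singleton. □

Under (1.6), $G$ is Lipschitz and strongly monotone, so Theorem 2.1(b) contains [8, Theorem 2.1]. More generally, one may add to $f$ a compact term with no restriction on its Lipschitz constant.

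**Corollary 2.2.** *Let $A$, $\{T_i\}$, and the parameters be as in Theorem 2.1, and let $B$ be strongly positive with constant $\overline\gamma$. Let $f=f_0+f_1$, where $f_0$ is $\kappa$-Lipschitz with $0\le\gamma\kappa<\overline\gamma$. Assume that $f_1$ is continuous, maps bounded sets to relatively compact sets, and satisfies $\|f_1(x)\|=o(\|x\|)$ as $\|x\|\to\infty$ in $C$. Then $\{x_n\}$ is bounded, and statements (a)–(c) of Theorem 2.1 hold.*

*Proof.* The mapping $B-\gamma f_0$ is Lipschitz and strongly monotone, which gives (2.1). If $z_k\rightharpoonup z$, then $\langle f_1(z_k),z_k-z\rangle\to0$. Hence $G$ inherits $(S_+)$ from $B-\gamma f_0$. □

For example, take $C=H$, $B=I$, and $f(x)=\frac12\sin(\langle x,e\rangle)e$ with $\|e\|=1$. Let $F$ be a closed subspace containing $e$. Here $G$ is a gradient, and $\mathrm{VI}(F,G)=\{te:2t=\gamma\sin t\}$ is finite. The iteration therefore converges strongly for every $\gamma>0$, whereas (1.6) requires $\gamma<2$.

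We turn to necessity. A *bounded problem* is a choice of a bounded set $C$, mappings $A$ and $\{T_i\}$ with $F\neq\emptyset$, and parameters $\gamma_i,\alpha_n,\beta_n,r_n$, all as in Theorem 2.1.

**Theorem 2.3.** *Let $B$ be bounded and linear, let $\gamma>0$, and let $f:H\to H$ be Lipschitz on bounded sets. The following statements are equivalent:*

(a) *$G=B-\gamma f$ is of class $(S_+)$ on $H$;*

(b) *$\{x_n\}$ is relatively compact for every bounded problem and every $x_1\in C$;*

(c) *$\operatorname{dist}(x_n,F)\to0$ for every bounded problem and every $x_1\in C$.*

*Moreover, $\{x_n\}$ converges strongly to a limit independent of $x_1$ for every bounded problem if and only if $G$ is strictly pseudomonotone and of class $(S_+)$ on $H$.*

*These equivalences remain true if one admits only problems with $A=0$, $T_i=I$ for $i\ge2$, and $\alpha_n=\gamma_i=1/2$.*

*Proof.* Sufficiency follows from Theorem 2.1. If (1.2) fails, there are $x\ne y$ with $\langle Gx,y-x\rangle\ge0$ and $\langle Gy,x-y\rangle\ge0$. Take $C=[x,y]$, $A=0$, and all $T_i=I$. Both $x$ and $y$ are stationary for (1.5), so the limit depends on $x_1$.

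It remains to show that (b) and (c) both fail when (a) fails. Take a sequence violating (1.3), with $\|z_k-z\|\to\rho>0$. The substitution $x=z+\rho x'$ preserves the form of (1.5), with $f$ replaced by

$$x'\mapsto\rho^{-1}\big(f(z+\rho x')-\gamma^{-1}Bz\big).$$

Using also the Lipschitz property, we may therefore assume that there are unit vectors $e_j$ with

$$e_j\rightharpoonup0,\qquad\limsup_{j\to\infty}\langle Ge_j,e_j\rangle\le0.$$

Let $C$ be the closed ball of radius $2$ about $0$. Let $\Lambda>0$ be a Lipschitz constant on $C$ for both $G$ and $x\mapsto\langle Gx,x\rangle$. Take $A=0$, $r_n=\alpha=1$, $\alpha_n=\gamma_i=1/2$, and $T_i=I$ for $i\ge2$. We construct $T=T_1$ and $\{\beta_n\}$ together.

First, we describe the mappings to be used. A *cell* is the intersection of $C$ with finitely many half-spaces of the form $\{p:\langle\nu,p\rangle\le1\}$. At each moment of the construction we have nested cells $C=C_0\supset C_1\supset\cdots\supset C_l$ and a nonexpansive self-mapping

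$$T=I-\sum_{i=1}^lw_i(I-P_{C_i}),\qquad0<w_i\le2^{-i},\tag{2.9}$$

of $C$. We also have parameters $\beta_1,\dots,\beta_{n-1}$ and the resulting iterates $x_1,\dots,x_n$. For $l\ge1$, the projection inequality gives $\langle x-Tx,x-P_{C_l}x\rangle\ge w_l\operatorname{dist}(x,C_l)^2$. Hence

$$F(T)=C_l,\qquad D_n(x)=\tfrac14\|x-Tx\|^2\ge\tfrac14w_l^2\operatorname{dist}(x,C_l)^2.\tag{2.10}$$

To *append* a cell $C_{l+1}\subset C_l$ means to add its term to (2.9) and recompute $x_1,\dots,x_n$. These finitely many iterates depend continuously on $w_{l+1}$, so they can be made to move arbitrarily little. We always make them move by less than $2^{-l-1}$.

The construction proceeds in stages $k=1,2,\dots$. Put $\sigma=\sigma_k=4^{-k}$. Stage $k$ begins with a last cell $E$, a last iterate $x_n$, and a point $u\in E$ such that

$$\|u\|\ge1+2\sigma,\qquad\|x_n-u\|\le\sigma/8.\tag{2.11}$$

For $k=1$, take $E=C$ and any $x_1=u$ of norm $2$. All parameters $\beta_n$ chosen in stage $k$ will be smaller than $1/k$.

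Next, we move the iterate close to some $e_j$. Since $\cos^m(\pi/2m)\to1$, we can fix $m$ such that

$$c:=\Big(\frac{1+\sigma}{\|u\|}\Big)^{1/m}<\cos\theta,\qquad\theta:=\frac\pi{2m}.$$

Let $e$ be the normalized component of $e_j$ orthogonal to $u$. Choose $j=j_k\ge k$ so large that

$$\|e-e_j\|\le\sigma/2,\qquad\langle Ge_j,e_j\rangle\le\Lambda\sigma/2,$$

and $2|\langle\nu,e\rangle|\le1-c$ for each vector $\nu$ defining $E$. Put

$$u_i=c^i\big(\cos(i\theta)\,u+\sin(i\theta)\,\|u\|e\big)\quad(0\le i\le m),\qquad y=u_m=(1+\sigma)e.$$

For $i\ge1$ we have $\|u_i\|\le2$ and $\langle\nu,u_i\rangle\le c+2|\langle\nu,e\rangle|\le1$, so $u_i\in E$. If $1\le i\le i'\le m$ and $\psi=(i'-i)\theta$, then

$$\begin{aligned}\langle u_{i-1}-u_i,u_{i'}\rangle&=\|u_{i-1}\|\|u_{i'}\|\big[(\cos\theta-c)\cos\psi-\sin\theta\sin\psi\big]\\&\le\|u_{i-1}\|\|u_i\|(\cos\theta-c)=\langle u_{i-1}-u_i,u_i\rangle,\end{aligned}$$

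and the last number is positive. It follows that

$$E_0=E,\qquad E_i=\{p\in E_{i-1}:\langle u_{i-1}-u_i,p-u_i\rangle\le0\}$$

are cells, that $E_i$ contains $u_i,\dots,u_m$, and that $u_i=P_{E_i}u_{i-1}$.

For $i=1,\dots,m$ in turn, append $E_i$, with weight $w$ say, and run a block of steps chosen as follows. On the segment $[u_{i-1},u_i]\subset E_{i-1}$ we have $Tx=x+w(u_i-x)$. The orbit of $u_{i-1}$ under the nonexpansive mapping $(3I+T)/4$ therefore converges to $u_i$. A step of (1.5) differs from this mapping by $O(\beta_n)$, uniformly on $C$.

Choose the block long, and then its parameters $\beta_n$ small. The final distance to $u_i$ then exceeds the initial distance to $u_{i-1}$ by as little as we wish. By (2.11), we can finish the $m$ blocks with $\|x_n-y\|<\sigma/4$.

Next, we keep the iterate near $y$ while $\sum\beta_n$ increases by a fixed amount. Since $\|y-e_j\|\le3\sigma/2$, we have $\langle Gy,y\rangle\le2\Lambda\sigma$. The vector $g=Gy-3\Lambda\sigma y$ thus satisfies

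$$\langle g,y\rangle<0,\qquad\|g-Gy\|\le6\Lambda\sigma.$$

Consequently $E'=\{p\in E_m:\langle g,p-y\rangle\ge0\}$ is a cell containing $y$. Append it, preserving $\|x_n-y\|<\sigma/4$. Then run $N$ steps with

$$\beta_n=\beta=\frac\tau N,\qquad\tau=\frac1{4\Lambda}\log\frac{20}{17}.$$

Put $s_n=\|x_n-y\|$ and $\delta_n=\operatorname{dist}(x_n,E')$. Then

$$-\langle Gx_n,x_n-y\rangle\le\|g\|\delta_n+6\Lambda\sigma s_n+\Lambda s_n^2.$$

By (2.3) and (2.10), there are constants $c_0\in(0,1)$, $K_3$, and $K_4$, independent of $N$, such that

$$\begin{aligned}s_{n+1}^2&\le s_n^2-c_0\delta_n^2+\beta\|g\|\delta_n+\beta\Lambda(6\sigma s_n+s_n^2)+K_3\beta^2\\&\le s_n^2+\beta\Lambda(3\sigma^2+4s_n^2)+K_4\beta^2.\end{aligned}$$

For large $N$ we have $K_4\beta\le\Lambda\sigma^2$, and hence

$$s_{n+1}^2+\sigma^2\le(1+4\Lambda\beta)(s_n^2+\sigma^2).$$

After the $N$ steps, $s_n^2+\sigma^2\le\frac{20}{17}\cdot\frac{17}{16}\sigma^2$, that is, $s_n\le\sigma/2$.

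Taking $p=P_{E'}x_n$ in (2.3) also gives $\delta_{n+1}^2\le(1-c_0)\delta_n^2+K_5\beta$, with $K_5$ independent of $N$. For large $N$, the last iterate therefore satisfies $\delta_n\le\sigma_{k+1}/8$. Its projection $u'$ onto $E'$ satisfies $\|u'-y\|\le\sigma/2$, so

$$\|u'\|\ge1+\sigma/2=1+2\sigma_{k+1}.$$

This is (2.11) for stage $k+1$.

Finally, let $T$ be given by the infinite series (2.9). It is a nonexpansive self-mapping of $C$ with $T0=0$. Since $\langle x-Tx,x\rangle\ge\sum_iw_i\operatorname{dist}(x,C_i)^2$, its fixed point set $F$ lies in every appended cell. We have $\beta_n\to0$, and $\sum\beta_n=\infty$ because each stage contributes at least $\tau$. An iterate computed with $l$ appended cells differs from the corresponding iterate for the final $T$ by at most $2^{-l}$.

The iterate ending stage $k$ is thus $e_{j_k}+o(1)$. These iterates converge weakly to $0$ while their norms tend to $1$, so (b) fails.

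In each stage, $y$ is obtained from $u$ by projections onto sets containing $F$. Hence $\|y-p\|\le\|u-p\|$ for $p\in F$. Since $u\perp y$,

$$2\operatorname{dist}(u,F)\ge\|u-y\|\ge\sqrt2.$$

The iterate beginning stage $k$ is within $o(1)$ of that stage's point $u$, so (c) fails too. □

**Remark 2.4.** In $H=\ell^2$, take $B=I$, $\gamma=2$, and $f(x)=\big(\tfrac12(1-1/k)x_k\big)_{k\ge1}$. Then $f$ is a $\frac12$-contraction of every ball about $0$ into itself, and $\gamma=\overline\gamma/\kappa$. The operator $Gx=(x_k/k)_{k\ge1}$ is strictly monotone, but the standard basis violates (1.3). Hence the conclusion of [8, Theorem 2.1] can fail at the endpoint of (1.6), even when $\mathrm{VI}(F,G)$ is a singleton and $\gamma f$ strictly decreases all nonzero distances.

The sequence $\{\beta_n\}$ in the preceding proof depends on $G$. For monotone $G$, which includes the endpoint case, there is also an obstruction that no choice of parameters or algorithm removes, provided constant shifts of $G$ are allowed.

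Take $A=0$ and fix $C$. A *method* is a deterministic rule assigning a sequence $\{x_n\}\subset H$ to each family $\{T_i\}$ of nonexpansive self-mappings of $C$ with $F\ne\emptyset$, subject to one restriction. For each family and each $n$, there must be an $N$ such that all families with the same first $N$ members give the same $x_n$. The rule may use complete knowledge of these $N$ mappings, of $C$, and of the operator in the variational inequality.

**Theorem 2.5.** *Let $\dim H\ge2$, and let $G=B-\gamma f:H\to H$ be monotone and Lipschitz on bounded sets, with $B$ bounded and linear and $\gamma>0$. The following statements are equivalent:*

(a) *$G$ is strictly monotone and of class $(S_+)$;*

(b) *for every $v\in H$ and every nonempty bounded closed convex $C$, some method converges strongly to a point of $\mathrm{VI}(F,G-v)$ for every family with $F\neq\emptyset$.*

*When they hold, (1.5), with $f+v/\gamma$ in place of $f$ and parameters as in Theorem 2.1, is such a method.*

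*Proof.* Under (a), each $G-v$ is strictly pseudomonotone and of class $(S_+)$, so Theorem 2.1(b) applies.

Suppose that (a) fails. First, we find $v_0\in H$, a unit vector $e$, and a bounded sequence $\{z_k\}$ that does not converge strongly, such that

$$\langle Gz_k-v_0,z_m-z_k\rangle\ge-2^{-k},\qquad|\langle e,z_m-z_k\rangle|\le2^{-k-2},\quad m>k.\tag{2.12}$$

If $\langle Gx-Gy,x-y\rangle=0$ for some $x\ne y$, let $z_k$ alternate between $x$ and $y$, and take $v_0=Gx$ and $e\perp x-y$.

Otherwise (1.3) fails for some $z_k\rightharpoonup z$ with $\inf_k\|z_k-z\|>0$. Take $v_0=0$ and any unit vector $e$. Pass inductively to a subsequence for which

$$\langle Gz_k,z_k-z\rangle\le2^{-k-1},\qquad|\langle Gz_k,z_m-z\rangle|\le2^{-k-1}\ \ (m>k),\qquad|\langle e,z_k-z\rangle|\le2^{-k-3}.$$

Then (2.12) holds.

Next, put $q_k=z_k-2^{-k}e$. By (2.12) and the Lipschitz property, there is a constant $K>0$ such that, for $m>k$,

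$$\langle e,q_m-q_k\rangle\ge2^{-k-2},\qquad\langle Gq_k-v_0,q_m-q_k\rangle\ge-K2^{-k}.$$

Put $v=v_0-4(K+1)e$, $F_k=\overline{\operatorname{conv}}\{q_m:m\ge k\}$, and $C=F_1$. Then

$$\langle Gq_k-v,p-q_k\rangle\ge2^{-k},\quad\forall p\in F_{k+1}.$$

Since $F_k=\operatorname{conv}(\{q_k\}\cup F_{k+1})$, monotonicity gives

$$\langle Gp-v,p-q_k\rangle\ge\langle Gq_k-v,p-q_k\rangle>0,\quad\forall p\in F_k\setminus\{q_k\}.$$

Thus $\mathrm{VI}(F_k,G-v)=\{q_k\}$.

Finally, suppose that a method as in (b) exists for this $v$ and $C$. Let the first family consist of identities. Suppose that the $k$th family has been defined and has common fixed point set $F_k$. Choose $n_k>n_{k-1}$ such that its output satisfies $\|x_{n_k}-q_k\|<1/k$. Choose $N_k>N_{k-1}$ such that its first $N_k$ members determine $x_{n_k}$. Define the next family by keeping these members and replacing all later ones by $P_{F_{k+1}}$.

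The limiting family agrees with the $k$th family in its first $N_k$ members. Its common fixed point set is $\bigcap_kF_k$, which is nonempty by weak compactness. Its output satisfies $x_{n_k}-z_k\to0$ and therefore does not converge strongly. This contradicts (b). □
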